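# $\mathcal H$-Consistency under Bounded Label Noise: One-vs-All Boundaries Decide Statistical Query Learnability of Affine-Invariant Classes at Small Noise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that one-vs-all surrogates become $\mathcal H$-consistent on noise-free linear data once the scoring functions can express the boundary between each class and the rest. Other surrogates succeed without expressing these boundaries. We show that under label noise the boundaries matter for every statistical query (SQ) algorithm.

Let $\mathcal H$ be any affine-invariant class of measurable $n$-class classifiers, with $n$ fixed. Suppose each label is wrong with an instance-dependent probability of at most $\eta$, where $0<\eta<1/n$, and the input density is at most a multiple of the Gaussian density. We prove that an efficient SQ algorithm can reach error $\eta+\epsilon$ for every $\epsilon>0$ if and only if all one-vs-all regions of $\mathcal H$ are polynomial threshold regions of bounded degree. If the largest degree needed is $r$, the optimal exponent of the dimension is $\Theta(r)$ for small fixed $\epsilon$. It is attained by repeated one-vs-all minimization of a convex surrogate over polynomial scoring functions.

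The lower bound holds for all $0<\eta<1/2$, so the characterization covers all binary Massart noise rates. For models with a fixed polyhedral link, we prove the corresponding dichotomy for all polynomial-time algorithms, assuming that noisy $k$-XOR is hard.

## 1 Introduction and Background

Let $D$ be a distribution on $\mathbb R^d\times[n]$, and write $\mathrm{er}_D[h]=\mathbf P_{(X,Y)\sim D}(h(X)\ne Y)$. A learning algorithm is *Bayes consistent* if its error approaches that of the best classifier. It is *$\mathcal H$-consistent* if its error approaches $\mathrm{er}_D[\mathcal H]=\inf_{h\in\mathcal H}\mathrm{er}_D[h]$ or better. For surrogate risk minimization, Bayes consistency is governed by calibration of the surrogate [29, 30]. $\mathcal H$-consistency also depends on the scoring function class [4, 23, 28].

**Noise-free data.** Let $\mathcal H_{\rm lin}$ consist of the classifiers $\mathbf x\mapsto\operatorname{argmax}_y(\mathbf w_y^\top\mathbf x+b_y)$, with ties broken by index. Long and Servedio [23] showed that on data labeled by such a classifier, linear scores suffice for the Crammer–Singer surrogate but not for one-vs-all logistic regression. Zhang and Agarwal [28] traced this failure to the bends in the boundary between one class and the rest. They repaired it with piecewise linear scores, at the price of a non-convex objective. In this setting the bends are only a difficulty for one-vs-all methods, since linear programming learns $\mathcal H_{\rm lin}$ directly.

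**Bounded noise.** Zhang and Agarwal also point out that noise-free data satisfies the dominant-label condition, under which all the surrogates they study are calibrated. We consider the quantitative form of this condition, known as Massart noise: at every instance, the label given by a target $h\in\mathcal H$ has probability at least $1-\eta$.

For binary halfspaces, Diakonikolas, Gouleakis and Tzamos [10] reach error $\eta+\epsilon$ in polynomial time (see also [7, 19]). Reaching $\mathrm{er}_D[\mathcal H]+\epsilon$ is hard [7, 12, 15], and SQ algorithms essentially cannot improve on the level $\eta$ [26]. So error $\eta+\epsilon$ is the natural computational goal, and at $\eta=0$ it is realizable $\mathcal H$-consistency. The authors of [10] asked which other classes can be learned under this noise.

**Our contributions.** We answer this question, for the guarantee $\eta+\epsilon$, for classes that are closed under affine changes of the input. The *one-vs-all degree* $\deg(\mathcal H)$ is the least $r$ such that every class region of every $h\in\mathcal H$ is, up to a null set, the set where some polynomial of degree at most $r$ is positive.

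1. If $\deg(\mathcal H)\ge r$ and $0<\eta<1/2$, then for some constant $\epsilon>0$ every SQ algorithm has complexity $d^{\Omega(r)}$ (Theorem 2). This needs no assumption on the shape of the regions beyond measurability.
2. If $\deg(\mathcal H)\le r$ and $\eta<1/n$, a one-vs-all method has complexity $d^{O(r)}\mathrm{poly}(1/\epsilon)$ (Theorem 3). Together, the two bounds characterize efficient SQ learnability on smooth input distributions (Corollary 4).
3. For a fixed polyhedral link, the degree is finite exactly when every class is an XOR of halfspaces. Every other such link is hard for all algorithms under the noisy $k$-XOR assumption (Theorem 7).

In this setting, therefore, any class that an efficient SQ method can learn is already learned by a one-vs-all method with polynomial scores. Table 1 gives examples.

Table 1: Some models and their degrees. Here $z_1,z_2$ are affine functions of the input. The last column says whether an efficient SQ algorithm reaches error $\eta+\epsilon$ on smooth inputs when $0<\eta<1/n$.

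| Model | One-vs-all degree | Efficient? |
|---|---|---|
| Binary halfspaces | 1 | ✓ [10] |
| Ordinal thresholds on $z_1$, $n\ge3$ | 2 | ✓ |
| Union of two disjoint discs in $(z_1,z_2)$ | at most 4 | ✓ |
| Union of two discs whose boundaries cross | $\infty$ | ✕ |
| $\mathcal H_{\rm lin}$, $n\ge3$ | $\infty$ | ✕ |
| Two ReLU units: $(z_1)_++(z_2)_+>1$ | $\infty$ | ✕ |
| Gaussian mixture rule: $e^{z_1}+e^{z_2}>1$ | $\infty$ | ✕ |

**Related work.** The closest result is that of Diakonikolas et al. [13], who use duality with sign-matching polynomials to prove SQ lower bounds under Massart noise. Their bounds concern Gaussian inputs and the stronger goal $\mathrm{er}_D[\mathcal H]+\epsilon$. Polynomial degree also governs agnostic learning [16] and single-index learning [8] under Gaussian inputs.

For $\mathcal H_{\rm lin}$, the SQ lower bounds of [18] use a noise matrix in which one row is a mixture of the others, which is impossible when $\eta<1/2$. The algorithms of [11, 14] give approximation guarantees under Gaussian or log-concave inputs.

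The fact that a wedge has no sign-representing polynomial goes back to Minsky and Papert [25]; see [5, 27] for strong quantitative versions. Those results restrict representations. They do not by themselves restrict algorithms that can adapt to the input distribution.

**Organization.** Section 2 gives definitions. Section 3 states the characterization, Section 4 treats polyhedral models, and Section 5 verifies the examples. The remaining proofs are in the appendix.

## 2 Formal Definitions: Invariance, Noise, Degree

A class $\mathcal H$ is a collection of Borel functions $h:\mathbb R^d\to[n]$, where $d$ ranges over the positive integers. We treat $n\ge2$, $\eta$ and the degree parameter $r$ as constants. The standard Gaussian density, in any dimension, is denoted by $\gamma$.

**Definition 1** (Affine invariance). *A class $\mathcal H$ is* affine-invariant *if $h\circ T\in\mathcal H$ whenever $h\in\mathcal H$ is defined on $\mathbb R^m$ and $T:\mathbb R^d\to\mathbb R^m$ is a surjective affine map. For a* link *$g:\mathbb R^m\to[n]$, we write $\mathcal H_g$ for the class of all such $g\circ T$.*

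Linear models, oblique decision trees and networks with a fully connected first layer all give affine-invariant classes.

**Definition 2** (Bounded noise). *A distribution $D$ is* $\eta$-noisy for $h$ *if $\mathbf P(Y=h(X)\mid X)\ge1-\eta$ almost surely. It is* $\eta$-noisy for $\mathcal H$ *if this holds for some $h\in\mathcal H$. It is* $M$-smooth *if $X$ has a density that is at most $M\gamma$.*

When $\eta<1/2$ the target $h$ is a Bayes classifier, so $\mathrm{er}_D[\mathcal H]\le\eta$ is the Bayes error.

**Definition 3** (One-vs-all degree). *The degree of a measurable set $R\subseteq\mathbb R^m$ is the least degree of a polynomial that is positive almost everywhere on $R$ and negative almost everywhere outside $R$. It is $\infty$ if there is no such polynomial. We set*
$$\deg(h)=\max_{y\in[n]}\deg\big(h^{-1}(y)\big),\qquad \deg(\mathcal H)=\sup_{h\in\mathcal H}\deg(h).$$

**Definition 4** (Statistical queries [22]). *An SQ algorithm with tolerance $\tau$ adaptively submits functions $q:\mathbb R^d\times[n]\to[-1,1]$ and receives arbitrary values within $\tau$ of $\mathbf E_D[q]$. We call $\mathcal H$* efficiently SQ-learnable at noise level $\eta$ *if some SQ algorithm, given $d,M,\epsilon$, reaches error at most $\eta+\epsilon$ on every $M$-smooth distribution that is $\eta$-noisy for $\mathcal H$, with the number of queries and $1/\tau$ both polynomial in $d,M,1/\epsilon$.*

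Randomized algorithms must succeed with probability at least $2/3$. The smoothness condition excludes lower bounds that come only from numerical precision.

## 3 One-vs-All Degree Characterizes Efficient SQ Learning under Bounded Noise

If a region has large degree, duality gives a distribution inside it and a distribution outside it with the same low-order moments [3]. This is not enough for hardness. The common moments can reveal the relevant subspace, and the remaining labels can carry further information. Indeed, $\mathcal H_{\rm lin}$ has infinite degree and is easy to learn without noise.

Noise removes both obstacles. We magnify the space around a typical point of the class until the class contains a distribution with Gaussian low-order moments. Every label may occur there as noise, so each label can correct its own moments inside this one class. The dual solution then pushes the total frequency of the other labels above $\eta$, while the noise rate stays at most $\eta$ at every point.

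**Lemma 1** (Large degree hides the labels from low-order moments). *Let $h:\mathbb R^m\to[n]$ satisfy $\deg(h)\ge r\ge1$, and let $0<\eta<1/2$. There are an invertible affine map $T$, a number $\epsilon>0$, a probability vector $\pi$ and probability densities $Q_1,\dots,Q_n$ on $\mathbb R^m$ such that:*

*(i) each $Q_y$ is at most $2\gamma$ and has the same moments of degree less than $r$ as $\gamma$;*

*(ii) the distribution given by $Y\sim\pi$ and $Z\mid Y\sim Q_Y$ is $\eta$-noisy for $h\circ T$;*

*(iii) $\max_y\pi_y=1-\eta-2\epsilon$.*

Placing this distribution on a hidden subspace gives the lower bound.

**Theorem 2** (Lower bound for every affine-invariant class). *Let $\mathcal H$ be affine-invariant, let $r$ be an integer with $1\le r\le\deg(\mathcal H)$, and let $0<\eta<1/2$. There is $\epsilon>0$ such that the following holds for every $0<c<1/4$ and all large $d$. An SQ algorithm with tolerance at least $d^{-cr}$ that reaches error $\eta+\epsilon$ on all $2$-smooth distributions that are $\eta$-noisy for $\mathcal H$ must make $\exp(d^{\Omega(1)})$ queries.*

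Conversely, it is enough to treat each class against the rest.

**Theorem 3** (One-vs-all learning with polynomial scores). *Suppose $\deg(\mathcal H)\le r$ with $r\ge1$, that $\eta<1/n$, and that $D$ is $\eta$-noisy for $\mathcal H$.*

*(a) If $D$ is $M$-smooth, an SQ algorithm reaches error $\eta+\epsilon$. Its running time, number of queries and inverse tolerance are at most $(dM)^{O(r)}\epsilon^{-O(nr)}$.*

*(b) If $X$ has any density, error $\eta+\epsilon$ can be reached with $d^{O(r)}\epsilon^{-O(n)}$ examples and arithmetic operations. A density is not needed if each class region agrees, almost surely under $D$, with a polynomial threshold region of degree at most $r$.*

The algorithm maintains a partition of the instance space. It solves the $n$ one-vs-all problems in each cell, splits the cell according to the answers, and merges cells with similar label frequencies. In part (a), the binary problems are solved by repeatedly minimizing a convex surrogate, as in [10]. The output need not lie in $\mathcal H$.

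Theorems 2 and 3 together give the main result.

**Corollary 4** (Characterization). *Let $\mathcal H$ be affine-invariant and let $0<\eta<1/n$. Then*
$$\mathcal H\text{ is efficiently SQ-learnable at noise level }\eta\quad\Longleftrightarrow\quad\deg(\mathcal H)<\infty .$$

The same construction shows why the goal is $\eta+\epsilon$. Exact $\mathcal H$-consistency, already known to be hard for halfspaces [7, 12], is hard for every nontrivial affine-invariant class.

**Proposition 5** (Exact $\mathcal H$-consistency). *Let $\mathcal H$ be affine-invariant and contain a classifier that is not constant almost everywhere. Then for every $r\ge1$ and $0<\eta<1/2$, the conclusion of Theorem 2 holds with $\mathrm{er}_D[\mathcal H]+\epsilon$ in place of $\eta+\epsilon$.*

**Remark 1** (Surrogates and scoring function classes). Gradient training with bounded gradients that are accurate to a given tolerance is an SQ algorithm. Theorem 2 therefore covers such training for every surrogate and every parametrized scoring function class, including the non-convex piecewise linear class of [28].

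**Remark 2** (Form of the hard instances). Only one class is ever mislabeled. The constant $\epsilon$ depends on $r$ and may be very small. When $\deg(\mathcal H)=\infty$, Theorem 2 excludes complexity $f(\epsilon)\,d^{C}$ for every function $f$ and constant $C$. It does not exclude complexity $d^{f(\epsilon)}$, or an efficient algorithm with error $2\eta$.

## 4 Polyhedral Models: A Conditional Dichotomy for All Algorithms

A link is *polyhedral* if it is constant on each open cell of a finite hyperplane arrangement. We call a class an *XOR of halfspaces* if, off the hyperplanes, it is the set where a product of affine functions is positive.

A polyhedral link has a *corner* if some two-dimensional affine slice has the following form near one of its points. The arrangement consists of lines through that point, and one of these lines separates some class from the rest along exactly one of its two rays.

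**Lemma 6** (Degree of a polyhedral link). *For a polyhedral link $g$, either every class is an XOR of halfspaces, or $g$ has a corner and $\deg(g)=\infty$.*

In the noisy $k$-XOR problem, each equation is a uniformly random tuple of $k$ distinct indices in $[N]$ together with a bit. In the planted case, the bit is the parity of a uniformly random secret $s\in\{0,1\}^N$ on those indices, flipped with probability $\rho$. In the null case, the bit is uniform.

**Assumption 1** (Noisy $k$-XOR). *For every $c$ there is $k\ge3$ such that, for every constant $\rho\in(0,1/2)$, no randomized algorithm with running time $O(N^c)$ distinguishes the two cases with advantage $1/3$ for all large $N$.*

Assumptions of this kind are used in [1, 2, 9]. Known efficient algorithms need about $N^{k/2}$ equations; see [21].

**Theorem 7** (Polyhedral dichotomy). *Let $g$ be a fixed polyhedral link and let $0<\eta<1/2$. Consider distributions that are $\eta$-noisy for $\mathcal H_g$ and give no mass to the hyperplanes of the target.*

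*(a) If every class of $g$ is an XOR of halfspaces and $\eta<1/n$, error $\eta+\epsilon$ can be reached with $\mathrm{poly}(d,1/\epsilon)$ examples and arithmetic operations.*

*(b) If some class is not an XOR of halfspaces and Assumption 1 holds, then for every $c$ there is $\epsilon>0$ such that no algorithm reaches error $\eta+\epsilon$ in time $O(d^c)$. This holds for inputs in $\{0,1\}^d$ and for any form of output that can be evaluated within the time bound.*

## 5 Examples

We verify Table 1. An interior ordinal class is the set where $(z_1-a)(b-z_1)>0$, and it is not a halfspace. A union of two disjoint discs is the set where the product of the two circle equations is negative.

The next three entries follow from the divisibility argument of [25]. Let $f=0$ be a line or a circle. Write a nonzero polynomial as $P=f^jP'$, where $f$ does not divide $P'$. Then $P'$ has finitely many zeros on the curve. So, apart from finitely many points, $P$ changes sign either along the whole curve or along none of it. A region whose boundary uses an arc of the curve and omits another arc therefore has infinite degree.

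This applies to either circle of two crossing discs, and to the line $z_1=1$ for the ReLU model. For the link $\operatorname{argmax}(0,z_1,z_2)$, it applies to the line $z_1=0$ and the class $\{z_1<0,z_2<0\}$. This is the bend observed in [28]. The last two links are polyhedral, so Theorem 7(b) also applies to them.

Finally, consider the curve $e^{z_1}+e^{z_2}=1$. Along it, $z_2\sim-e^{z_1}$ as $z_1\to-\infty$. In any nonzero polynomial $\sum_jp_j(z_1)z_2^j$, the first nonzero term eventually dominates there. No nonzero polynomial vanishes on the curve, so the degree is infinite even though the boundary is smooth.

## 6 Conclusion

Without noise, the need to express one-vs-all boundaries is specific to one-vs-all surrogates. With bounded noise of rate $0<\eta<1/n$, the degree of these boundaries determines the SQ complexity of every affine-invariant class on smooth inputs. Three questions remain open here: whether finite degree suffices when $1/n\le\eta<1/2$, whether error $O(\eta)$ is attainable for classes of infinite degree, and whether Theorem 7 extends beyond polyhedral links.

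# Appendix

## A Proof of Lemma 1

Relabel so that $R=h^{-1}(1)$ has degree at least $r$. Since $r\ge1$, the set $R$ has positive measure. Let $V$ be the space of polynomials of degree less than $r$ on $\mathbb R^m$, with the inner product of $L^2(\gamma)$. The *moments* of a function are its integrals against $V$.

**Part 1: A density inside $R$ with Gaussian moments.** Let $B$ be a measurable subset of the ball of radius $\varrho$ about the origin, and let $\delta$ be the Gaussian measure of its complement. Define $G:V\to V$ by $\langle Gp,P\rangle=\int_BpP\gamma$.

By Cauchy–Schwarz and finite dimensionality, $\|I-G\|=O(\sqrt\delta)$, with a constant depending only on $m$ and $r$. For small $\delta$, the polynomial $p=G^{-1}1$ therefore satisfies
$$\int_BpP\gamma=\int P\gamma\quad(P\in V),\qquad \sup_B|p-1|=O\big(\sqrt\delta\,(1+\varrho)^r\big).$$

Choose $\varrho$ so large that the last quantity is at most $1/2$ whenever $\delta$ is at most twice the Gaussian measure outside the ball. This is possible because Gaussian tails decay faster than any power of $\varrho$.

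Let $z_0$ be a Lebesgue density point of $R$, and let $T(z)=z_0+sz$. For small $s>0$, the intersection $B$ of $T^{-1}(R)$ with the ball meets this bound on $\delta$. Replace $h$ by $h\circ T$ and $R$ by $T^{-1}(R)$, which does not change the degree. Then $u=p\gamma\mathbf 1_B$ is a probability density that vanishes outside $R$, has Gaussian moments, and satisfies $\gamma/2\le u\le3\gamma/2$ on $B$.

**Part 2: Duality.** Let $\sigma=1$ on $R$ and $\sigma=-1$ elsewhere. Consider the functionals $P\mapsto\int P\sigma w$, where $w\ge0$ is bounded, measurable and compactly supported. They form a convex cone in $V^*$.

If this cone were not all of $V^*$, some nonzero $P\in V$ would satisfy $\int P\sigma w\ge0$ for all such $w$. A nonzero polynomial vanishes only on a null set, so $\sigma P>0$ almost everywhere. This contradicts $\deg(R)\ge r$.

We can thus choose $w$ so that $u+\sigma w$ has zero moments. Put $w_y=w\mathbf 1[h=y]$. For each $y\ge2$, let $v_y$ be a polynomial multiple of $u$ with the same moments as $w_y$. It exists because the Gram matrix of $V$ under $u$ is invertible. Set
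$$v_1=\sum_{y\ge2}v_y-u .$$
By the choice of $w$, the function $v_1$ has the same moments as $w_1$. Since $B$ is bounded, there is a constant $C$ with $|v_y|\le Cu$ for all $y$.

**Part 3: The distribution.** For small $t>0$, define
$$Q_1=u+t(w_1-v_1),\qquad Q_y=u+(n-1)\,t\,(w_y-v_y)\quad(y\ge2).$$
These functions have Gaussian moments, and in particular integrate to $1$. They are nonnegative for small $t$ because $|v_y|\le Cu$. They are at most $2\gamma$ for small $t$ because the perturbations are bounded and compactly supported. This proves (i).

Let $\bar Q$ be the average of $Q_2,\dots,Q_n$. On $R$, for small $t$,
$$\bar Q=u-t\sum_{y\ge2}v_y\le2u,\qquad Q_1=\bar Q+t(u+w_1)\ge(1+t/2)\,\bar Q .$$
Choose $\epsilon>0$ so small that $\eta+2\epsilon<1/2$ and
$$(1+t/2)\,\frac{1-\eta-2\epsilon}{\eta+2\epsilon}\ \ge\ \frac{1-\eta}{\eta}.$$
Set $\pi_1=1-\eta-2\epsilon$ and $\pi_y=(\eta+2\epsilon)/(n-1)$ for $y\ge2$. Then (iii) holds.

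On $R$, the posterior odds of label $1$ are at least $(1-\eta)/\eta$. At a point $z\notin R$, only $Q_{h(z)}$ can be nonzero, so there is no noise. This proves (ii). $\square$

## B Proofs of Theorem 2 and Proposition 5

*Proof of Theorem 2.* We use the hidden subspace method of [16, 17] and the counting argument of [20]. Choose $h\in\mathcal H$ on $\mathbb R^m$ with $\deg(h)\ge r$, and apply Lemma 1. Write $Q_y=(1+\varphi_y)\gamma$. Then $|\varphi_y|\le1$, and the Hermite expansion of $\varphi_y$ has only terms of degree at least $r$.

Let $D_0$ be the distribution under which $X$ is standard Gaussian in $\mathbb R^d$ and $Y\sim\pi$ is independent of $X$. For an $m\times d$ matrix $W$ with orthonormal rows, put $\Phi_W(\mathbf x,y)=\varphi_y(W\mathbf x)$. Let $D_W$ have density $1+\Phi_W$ with respect to $D_0$. It is $2$-smooth, and it is $\eta$-noisy for $h\circ T\circ W\in\mathcal H$.

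In $L^2(D_0)$ we have
$$\|\Phi_W\|\le1,\qquad|\langle\Phi_W,\Phi_{W'}\rangle|\le\|WW'^\top\|_{\rm op}^{\,r}.$$
For the second bound, rotate $WX$ and $W'X$ so that their cross-covariance is diagonal, with entries $s_1,\dots,s_m$. Orthonormal Hermite polynomials of the two vectors then have correlation $\prod_is_i^{\alpha_i}$ if they have the same multi-index $\alpha$, and correlation $0$ otherwise. Cauchy–Schwarz gives the bound.

Let $\tau=d^{-cr}$ and fix $a\in(2c,1/2)$. Two independent uniform unit vectors have inner product larger than $d^{-a}/m$ in absolute value with probability at most $2\exp(-d^{1-2a}/2m^2)$. By a union bound, there is a family $\mathcal W$ of $\exp(\Omega(d^{1-2a}))$ matrices with $\|WW'^\top\|_{\rm op}\le d^{-a}$ for distinct members. For large $d$, the pairwise correlations are at most $d^{-ar}\le\tau^2/2$.

Suppose a query $q$ satisfies $|\mathbf E_{D_W}q-\mathbf E_{D_0}q|=|\langle q,\Phi_W\rangle|>\tau$ for $J$ members of $\mathcal W$. Summing these $\Phi_W$ with suitable signs gives
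$$J^2\tau^2\le\Big\|\sum\pm\Phi_W\Big\|^2\le J+J^2\tau^2/2,$$
so $J\le2/\tau^2$.

Use the oracle that returns $\mathbf E_{D_0}q$ whenever this answer is legal. Fix the random bits of an algorithm that makes at most $L$ queries, and run it with the answers $\mathbf E_{D_0}q$. Treat the error indicator of its output $\hat h$ as one more query.

For all but $2(L+1)/\tau^2$ members of $\mathcal W$, this is also the run on $D_W$, and for large $d$,
$$\mathrm{er}_{D_W}[\hat h]\ge\mathrm{er}_{D_0}[\hat h]-\tau\ge\eta+2\epsilon-\tau>\eta+\epsilon .$$
Averaging over the random bits, success probability $2/3$ requires $L+1\ge\tau^2|\mathcal W|/3$. $\square$

*Proof of Proposition 5.* Relabel so that classes $1$ and $2$ of some $h\in\mathcal H$ have positive measure. Construct $u$ as in Part 1 of Appendix A. Let $w$ be the indicator of a bounded subset of class $2$ with positive measure, and let $v$ be a polynomial multiple of $u$ with the same moments.

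For small $t$, take $Q_1=u$, $Q_2=u+t(w-v)$ and $\pi=(1-\eta/2,\eta/2,0,\dots,0)$. Property (i) of Lemma 1 holds as before. Property (ii) holds because $Q_2\le2Q_1$ on class $1$. The target has error $\frac\eta2(1-t\int w)$, while every constant classifier has error at least $\eta/2$. The preceding proof now applies with $2\epsilon=\frac\eta2t\int w$. $\square$

## C Proof of Theorem 3

For each $y$, the binary label $\mathbf 1[Y=y]$ is $\eta$-noisy for a polynomial threshold function of degree at most $r$. This remains true after conditioning on any set of instances.

**Part 1: The binary learner.** For part (b), we use the following result of [19], which builds on [10]. Under any input distribution on $\mathbb R^N$, halfspaces with Massart noise $\eta<1/2$ can be learned to error $\eta+\epsilon$, with probability $1-\delta$, using $\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$ examples and arithmetic operations. We apply it to the monomials of degree at most $r$, of which there are at most $(d+1)^r$.

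For part (a), we give the argument of [10] in SQ form. Write the binary label as $s\in\{\pm1\}$, and assume $\lambda=\eta+\epsilon\le1/2$. Let $\phi(\mathbf x)$ be the vector of orthonormal Hermite polynomials of degree at most $r$, rescaled to unit length. The target is the sign of $\mathbf w_*^\top\phi$ for some unit vector $\mathbf w_*$.

A polynomial $P$ of degree at most $r$ with unit Gaussian norm satisfies $\mathbf P_\gamma(|P|\le\theta)=O(r\theta^{1/r})$ [6]. Before rescaling, the feature vector has mean squared length at most $(d+1)^r$ under $\gamma$. By smoothness and Markov's inequality, there is therefore $\zeta=(\epsilon/dM)^{O(r)}$ such that $|\mathbf w_*^\top\phi|\ge4\zeta/\epsilon$ outside a set of probability $\epsilon/4$. Hence
$$\mathbf E\big[\mathbf 1_S\,|\mathbf w_*^\top\phi|\big]\ge\zeta\quad\text{whenever }\mathbf P(X\in S)\ge\epsilon/2 .$$

Let $S$ be the set of instances not yet classified, and suppose it has probability at least $\epsilon/2$. Use the convex, $1$-Lipschitz surrogate $\ell(t)=\max\{-\lambda t,-(1-\lambda)t\}$, and define
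$$L(\mathbf w)=\mathbf E\big[\mathbf 1_S\,\ell(s\,\mathbf w^\top\phi)\big]=\mathbf E\big[\mathbf 1_S\,|\mathbf w^\top\phi|\,(e_{\mathbf w}-\lambda)\big],$$
where $e_{\mathbf w}$ is the indicator of a mistake by $\mathbf w$. Then $L(\mathbf w_*)\le-\epsilon\zeta$.

Projected subgradient descent on the unit ball finds $\mathbf w$ with $L(\mathbf w)\le-\epsilon\zeta/2$ in $O((\epsilon\zeta)^{-2})$ steps. It needs subgradients to Euclidean accuracy $\epsilon\zeta/8$, which are obtained coordinatewise from statistical queries.

Let $J=\lceil4/(\epsilon\zeta)\rceil$. As $t$ ranges over $\{1/J,\dots,1\}$, the average of
$$\mathbf E\big[\mathbf 1_S\,\mathbf 1[|\mathbf w^\top\phi|\ge t]\,(e_{\mathbf w}-\lambda)\big]$$
is within $1/J$ of $L(\mathbf w)$. Queries with tolerance $\epsilon\zeta/16$ thus find a $t$ for which this quantity is at most $-\epsilon\zeta/8$. The set $S\cap\{|\mathbf w^\top\phi|\ge t\}$ has probability at least $\epsilon\zeta/8$, and $\mathbf w$ has conditional error at most $\lambda$ on it.

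Classify this set by $\mathbf w$, remove it from $S$, and repeat. Stop when the probability of $S$, estimated to within $\epsilon/4$, is below $3\epsilon/4$. There are at most $8/(\epsilon\zeta)$ repetitions, and the final error is at most $\eta+2\epsilon$. After rescaling $\epsilon$, this is a binary SQ learner with complexity $(dM/\epsilon)^{O(r)}$.

**Part 2: Combining the classes.** We split and merge cells as in boosting by branching programs [24]. Assume $\epsilon\le1/n-\eta$, and set $\alpha=\epsilon^3/(1000n)$ and $K=(1+1/\alpha)^n$.

For a partition of the instance space, let $\pi(\mathbf x)$ be the label distribution in the cell containing $\mathbf x$. Define the potential
$$\Psi=\mathbf E\|\mathbf e_Y-\pi(X)\|^2\in[0,1],$$
where $\mathbf e_y$ is the $y$th unit vector. Start with the trivial partition. Each round begins with at most $K$ cells and has two steps.

*Split.* In every cell of probability at least $\alpha/K$, learn each of the $n$ one-vs-all problems to conditional error $\eta+\epsilon/4$. Split the cell into at most $2^n$ parts according to the predictions. Cell probabilities need only be estimated to within a constant fraction of $\alpha/K$, since splitting additional cells never increases $\Psi$.

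*Merge.* Estimate the label distribution of every part by a probability vector. The estimate must be accurate to $\alpha$ in each coordinate for parts of probability at least $\alpha/(2^nK)$. Round the coordinates down to multiples of $\alpha$, and merge parts with the same rounded vector. At most $K$ cells remain.

Suppose that, before a round, predicting the most frequent label in each cell has error greater than $\eta+\epsilon$. The cells with conditional error above $\eta+\epsilon/2$ then have total probability at least $\epsilon/2$. Those among them that are split have total probability at least $\epsilon/2-\alpha\ge\epsilon/4$.

Take one such cell, and let $y$ be its most frequent label. Since $\pi_y\ge1/n\ge\eta+\epsilon$,
$$\min(\pi_y,1-\pi_y)\ge\eta+\epsilon/2 .$$
Let $\pi'$ denote the label distribution after splitting. The guarantee of the binary learner gives $\mathbf E\min(\pi'_y,1-\pi'_y)\le\eta+\epsilon/4$ within the cell. Hence $\mathbf E|\pi'_y-\pi_y|\ge\epsilon/4$ there. Splitting therefore decreases $\Psi$ by
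$$\mathbf E\|\pi'-\pi\|^2\ge(\epsilon/4)^3 .$$

After merging, the potential is at most the squared loss of the rounded estimates. So merging increases $\Psi$ by at most $4n\alpha^2+2\alpha\le\epsilon^3/128$. The net decrease is at least $\epsilon^3/128$.

It follows that one of the first $\lfloor128/\epsilon^3\rfloor+1$ partitions has error at most $\eta+\epsilon$. Estimating the most frequent labels and selecting the best partition adds at most $\epsilon$ to the error. Rescale $\epsilon$ to finish.

All conditioning is on sets of probability at least $\beta=\epsilon^{O(n)}$. It is implemented by rejection sampling in part (b), and by ratios of statistical queries in part (a). In part (a), the conditional distributions are $(M/\beta)$-smooth. This gives the stated bounds, with a union bound over all calls in part (b). $\square$

## D Proof of Lemma 6

The other hyperplanes cut each hyperplane of the arrangement into *facets*. Fix a class. Call a facet *separating* if the class occupies exactly one of the two adjacent cells.

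Suppose that on each hyperplane either all facets or no facets are separating. Multiply the equations of the hyperplanes of the first kind. Between adjacent cells, this product changes sign exactly when membership in the class changes. The adjacency graph of the cells is connected, so the class is an XOR of halfspaces.

Otherwise, some hyperplane $f=0$ has facets of both kinds. Write any nonzero polynomial as $f^jP'$ with $f\nmid P'$. The factor $P'$ is nonzero at generic points of every facet. To represent the class, $j$ would have to be odd at a separating facet and even at a non-separating one. So the degree is infinite.

The adjacency graph of the facets of $f=0$ is also connected, so two facets of different kinds are adjacent. Take a generic point of their common face, which has codimension two, and a plane through it that is transversal to the face. This slice is a corner. $\square$

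## E Proof of Theorem 7

Part (a) follows from Theorem 3(b). For part (b), fix $c\ge1$. Let $k$ be given by Assumption 1 for the exponent $c+2$, and fix an odd integer $r\ge k^2$. We construct a discrete version of Lemma 1 that can be sampled from XOR equations.

Consider strings of $2K$ bits, divided into two halves of length $K$. Let $(i,j)\in\Omega=\{0,\dots,K\}^2$ be the Hamming weights of the halves. A *basic distribution* is obtained in three steps:

1. Fix disjoint blocks of at least $r$ positions each, and prescribe the parity of each block.
2. Draw a uniform string subject to these parities.
3. Permute each half uniformly at random.

We identify a basic distribution with the law of $(i,j)$. Let $V$ be the space of polynomials in $(i,j)$ of total degree less than $r$. Any $r-1$ bits of a basic distribution are uniform, so all basic distributions define the same functional $\beta$ on $V$.

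**Part 1: The span of the basic distributions.**

*Claim. Let $K\ge3r(T+1)$ and $i_0,j_0\le T$. Every signed measure on the rectangle $[i_0,K]\times[j_0,K]$ that annihilates $V$ is a linear combination of basic distributions supported on that rectangle.*

We use generating polynomials in two variables $X,Y$. Write $F=(1+X)/2$, $G=(1-X)/2$ and $O_s=F^s-G^s$. An unconstrained bit in the first half contributes a factor $F$. A block of $s$ bits in that half with odd parity contributes $O_s$, which has a simple root at $0$.

The polynomials $O_r/X$ and $O_{r+1}/X$ are coprime. Indeed, a common root of $O_r$ and $O_{r+1}$ has either $F=G$, which gives $X=0$, or $F=G=0$, which is impossible. Since $r$ is odd, $O_r/X$ has degree $r-1$.

For $t\le T$, $0\le a\le r$ and $s\in\{r,r+1\}$, let
$$U_s(t,a)=\{O_s^tG^ap:\deg p\le K-st-a\}.$$
We first show that
$$U_r(t,a)+U_{r+1}(t,a)=\{X^tG^af:\deg f\le K-t-a\}.\tag{1}$$
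The left side is contained in the right side. Given $f$, Bézout's identity gives
$$f=(O_r/X)^tp+(O_{r+1}/X)^tq\quad\text{with}\quad\deg q<(r-1)t .$$
The bound on $K$ implies $\deg q\le K-(r+1)t-a$. It also implies that the second summand has degree at most $2rt\le K-t-a$. Hence $\deg p\le K-rt-a$, which proves (1).

Now place $i_0$ odd blocks of size $s$ in the first half and $j_0$ odd blocks of size $s'$ in the second, where $s,s'\in\{r,r+1\}$. These force the support into the rectangle. Fix $a+b=r$, and add one block with $a'\ge a$ positions in the first half and $b'\ge b$ positions in the second. The difference between its two parity choices is
$$2\,O_s(X)^{i_0}G(X)^{a'}F(X)^{K-si_0-a'}\cdot O_{s'}(Y)^{j_0}G(Y)^{b'}F(Y)^{K-s'j_0-b'} .$$
As $a',b'$ vary, these polynomials span $U_s(i_0,a)\otimes U_{s'}(j_0,b)$. By (1), the span therefore contains every multiple of $X^{i_0}Y^{j_0}(1-X)^a(1-Y)^b$ that has degree at most $K$ in each variable.

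A measure as in the claim has a generating polynomial that is divisible by $X^{i_0}Y^{j_0}$ and vanishes to order $r$ at $(1,1)$. Expanding the quotient about $(1,1)$ writes it as a sum of such multiples. This proves the claim.

**Part 2: Placing the corner.** By Lemma 6, the link has a corner. Call the class involved class $1$. Near the corner, $g$ agrees on the slice with a partition $\tilde g$ of the plane into sectors. Choose linear coordinates, centered at the corner, so that the open positive quadrant lies in one sector of class $1$.

Choose $\theta\in(0,1)^2$ so that $\theta+\mathbb Z^2$ avoids the lines. Let $\sigma=1$ on class $1$ and $\sigma=-1$ elsewhere.

No nonzero polynomial $P$ satisfies $\sigma P\ge0$ on $\theta+\mathbb Z^2$. Otherwise, by rescaling, its top homogeneous part would satisfy the same inequality on all open sectors, which contradicts the parity argument in Appendix D. The unit sphere of the polynomials of degree less than $r$ is compact. So there is a finite set $S\subset\theta+\mathbb Z^2$ on which no nonzero polynomial of degree less than $r$ satisfies $\sigma P\ge0$.

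Choose an integer $\omega\ge2$ with $S-\theta\subseteq[-(\omega-1),\omega-1]^2$. Set $T_0=(2\omega+1)(\omega-1)$, $T=5T_0$ and $K=3r(T+1)$. Identify $(i,j)\in\Omega$ with
$$z(i,j)=\theta+\begin{pmatrix}\omega&\omega+1\\ \omega-1&\omega\end{pmatrix}\begin{pmatrix}i-T_0\\ j-T_0\end{pmatrix},$$
and label it by $h=\tilde g\circ z$. The matrix has determinant $1$, and applying its inverse shows that $S\subseteq z(\Omega)$.

Let $A\subseteq\Omega$ be the set mapped into the positive quadrant, and let $C=\Omega\setminus A$. Increasing $i$ or $j$ by one increases both coordinates of $z$ by at least $\omega-1$. Consequently:

- $A$ is upward closed, lies in class $1$, and contains every point with $i+j\ge T$.
- Every point of $S\cap C$ is maximal in $C$ for the coordinatewise order.

By the first property, $A$ is a union of rectangles of the kind in the claim, all of which contain $[T,K]^2$. Every functional on $V$ is represented by a signed measure on this common square. A signed measure on $A$ that annihilates $V$ can therefore be split into such measures on the individual rectangles.

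Let $\mathcal R$ be the sum of the finitely many basic distributions supported on $A$. We conclude:

$(\ast)$ *If a signed measure $\nu$ on $A$ acts on $V$ as a multiple of $\beta$, then $\nu+\Lambda\mathcal R$ is a nonnegative combination of basic distributions for all large $\Lambda$.*

**Part 3: The labeled distribution.** Let $\kappa_0=(1-\eta)/\eta$. For $p=(i,j)\in C$, let $B_p$ be the basic distribution with $i$ odd blocks of size $r$ in the first half and $j$ such blocks in the second. It is supported on points that are at least $p$, and $B_p(p)>0$.

Proceeding in increasing order of $i+j$, choose $\lambda_p>0$ so that
$$\lambda_pB_p(p)>\kappa_0^2\sum_{p'\ne p}\lambda_{p'}B_{p'}(p)\qquad(p\in C).\tag{2}$$
Define a signed measure $\psi$ to have mass $1$ at each point of $A$, and to agree with $\sum_p\sigma(p)\lambda_pB_p$ on $C$.

By separation and the choice of $S$, the signed evaluations $P\mapsto\sigma(p)P(p)$ for $p\in S$ generate $V^*$ as a cone. So we can make $\psi$ annihilate $V$ by adding mass of sign $\sigma(p)$ at the points $p\in S$. At points of $A$ we simply increase $\psi$. At points of $C$ we increase $\lambda_p$. By maximality, this changes $\psi$ on $C$ only at $p$, and it preserves (2).

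Let $\mu_y=\sum_{p\in C:\,h(p)=y}\lambda_pB_p$. For $1<\kappa<\kappa_0$, define
$$J_2=\mu_2+\Lambda\mathcal R,\qquad J_y=\mu_y\ \ (y\ge3),\qquad J_1=\kappa\Big(\psi+\sum_{y\ge2}J_y\Big).$$
The measure $\psi+\sum_{y\ge2}\mu_y-\mu_1$ is supported on $A$ and acts on $V$ as a multiple of $\beta$. By $(\ast)$, we can fix $\Lambda$ so that every $J_y$ is a nonnegative combination of basic distributions.

Consider the distribution on $\Omega\times[n]$ proportional to $J_y(p)$.

- On $A$ we have $\psi>0$, so $J_1>\kappa_0\sum_{y\ge2}J_y$ when $\kappa$ is close enough to $\kappa_0$.
- On $C$ we have $J_1=\kappa\mu_1$ and $J_y=\mu_y$ for $y\ge2$. By (2), the correct label has odds greater than $\kappa_0$.

So every point of $\Omega$ has positive probability and a noise rate strictly below $\eta$. Since $\psi$ has total mass zero, label $1$ has probability $\kappa/(1+\kappa)\in(1/2,1-\eta)$. These inequalities are strict, so they survive a small perturbation that makes all mixture weights rational. Write the probability of label $1$ as $1-\eta-3\epsilon$.

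**Part 4: The reduction.** We encode literals as features, as in [9]. Guess the secret bit $s_N$. Equations that avoid index $N$ are $k$-XOR equations on $[N-1]$. Equations whose last index is $N$ give $(k-1)$-XOR equations on $[N-1]$. Every block size is at least $k^2$, and so is a sum of terms equal to $k-1$ or $k$.

To generate an example:

1. Draw a label $y$ with probability proportional to the mass of $J_y$. Draw a basic distribution from the mixture $J_y$.
2. Fill each block with the indices of fresh equations, and add their bits modulo $2$ to get a noisy parity for the block. Fill the unconstrained positions with uniform indices. Repeat this step until the $2K$ indices $\iota_1,\dots,\iota_{2K}$ are distinct.
3. Draw uniform mask bits $a_1,\dots,a_{2K}$, subject to the condition that on each block the parity of the masks plus the noisy parity equals the prescribed parity.
4. Randomly permute the positions in each half. Output $y$ together with the concatenation $\mathbf x$ of the one-hot encodings of the pairs $(\iota_l,a_l)$.

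The dimension is $d=O(N)$, and each example uses $O(N)$ equations in expectation.

In the null case, the indices and masks are uniform and independent of $y$. Every classifier then has error at least $\eta+3\epsilon$.

In the planted case with the correct guess, put $b_l=s_{\iota_l}\oplus a_l$. The index tuple is independent of $(b,y)$. Given its two Hamming weights $(i,j)$, the string $b$ is uniform and independent of $y$. Hence the posterior of $y$ given $\mathbf x$ is its posterior given $(i,j)$.

As $\rho\to0$, the law of $((i,j),y)$ tends to the distribution of Part 3, and it does not depend on $N$ or $s$. For a small constant $\rho>0$, the examples are therefore $\eta$-noisy for $h(i,j)$.

For fixed $s$, both $i$ and $j$ are linear functions of $\mathbf x$. Scale $z(\Omega)$ into the neighborhood of the corner where $g$ agrees with $\tilde g$. The target is then $g$ composed with an affine map, and the examples avoid its hyperplanes. Appending a constant number of coordinates that are always zero lets us extend this map to a surjective one. So the target belongs to $\mathcal H_g$.

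Suppose a learner reaches error $\eta+\epsilon$ in time $O(d^c)$. Run it for both guesses of $s_N$, cutting off runs that exceed the time bound. Test its output on $O(1/\epsilon^2)$ fresh examples, and accept if either test error is below $\eta+2\epsilon$. With suitable constants, this accepts with probability at least $0.6$ in the planted case and at most $0.1$ in the null case. It runs in time $O(N^{c+2})$, which contradicts Assumption 1. $\square$
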